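\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert{#1}\right\rVert}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}

\begin{document}

\title{A Scalar Change of Variable Simplifies the Converse Lyapunov Theorem for Rate Performance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A converse Lyapunov theorem of Jagt and Peet concerns locally Lipschitz Ordinary Differential Equations (ODEs) whose state, measured by a locally Lipschitz positive definite function, is bounded by the positive, decreasing solutions of a scalar ODE. It provides a Lyapunov function, locally Lipschitz away from the origin, which certifies the same gain and any smaller rate. Much of the original proof is spent on running the scalar equation backward in time.

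In this paper, we give a short proof which avoids this step and needs two fewer hypotheses. We first rescale the measure of the state so that the bound becomes exponential, with no loss. We then apply Yoshizawa's supremum, whose regularity follows from one tail estimate. The same rescaling proves sufficiency of the Lyapunov conditions, with a mild restriction on the domain if they are imposed only almost everywhere. Finally, a planar example shows that the loss of rate cannot be avoided in general, even by a merely continuous Lyapunov function. This corrects an intermediate theorem of the original paper.
\end{abstract}

\section{INTRODUCTION}

A Lyapunov function proves that the solutions of an Ordinary Differential Equation (ODE) converge, and it also bounds how fast they do so. Classical converse theorems guarantee that such a function exists~\cite{kellett}. They do not usually guarantee that the bound it yields is as good as the one the solutions actually satisfy.

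Jagt and Peet~\cite{JP} address this question for bounds of the form
\begin{equation}\label{eq:stable}
\alpha_1(\phi_f(x,t))\le\beta(\alpha_2(x),t),\qquad\forall x\in G,\ t\ge0,
\end{equation}
where $\phi_f$ is the solution map of $\dot x=f(x)$, the set $G$ is forward invariant, and $\beta$ is the solution map of a scalar equation $\dot y=\rho(y)$. Suppose that $f(0)=0$, that $f$ and $\alpha_1$ are locally Lipschitz, that $\alpha_1$ is positive definite and $\alpha_2$ is continuous, and that $\beta$ decreases without reaching zero. Their main converse result~\cite[Thm.~20]{JP}, which also asks that $\alpha_1$ be coercive and $\beta$ be locally Lipschitz, then gives for each $\epsilon\in(0,1)$ a continuous $V$, locally Lipschitz away from the origin, with
\[
\alpha_1\le V\le\alpha_2\quad\text{on }G,\qquad\nabla V^Tf\le(1-\epsilon)\rho(V)\quad\text{a.e. on }G.
\]
Their characterization of rate performance~\cite[Cor.~21]{JP} rests on this result.

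Three things make the original proof long. First, $V$ is a supremum of terms $\beta(\alpha_1(\phi_f(x,t)),-(1-\epsilon)t)$, and $\beta$ may blow up in backward time. A family of truncated backward extensions is therefore built, and four properties of that family are verified. Second, the Lyapunov inequalities are proved for a function defined as an infimum, which must then be identified with the supremum. Third, continuity and Lipschitz continuity are proved by separate arguments, each of which has to track a truncation level that varies with $x$.

The closest earlier work is that of Gr\"une~\cite{grune}, who used scalar flows as comparison functions. He obtained exact but possibly discontinuous Lyapunov functions, and Lipschitz ones after an arbitrarily small relaxation. More recently, Jagt and Peet gave a short proof for $\rho(y)=-y^2$, using the explicit formula for $\beta$ and uniform approximation by maxima over finite horizons~\cite[Thm.~8]{JP2}. That proof yields a continuous function for one choice of $\rho$, and we use the same approximation. For exponential bounds, the supremum of $e^{\theta t}\norm{\phi_f(x,t)}$ with a reduced rate $\theta$ goes back to Yoshizawa~\cite{yoshizawa}. Teel and Praly~\cite{TP} apply it to general class-$\mathcal{KL}$ bounds by means of Sontag's lemma~\cite[Prop.~7]{sontag}; see also~\cite{BM}. However, that lemma gives an inequality $H_1(\beta(y,t))\le e^{-t}H_2(y)$ with two different functions $H_1,H_2$, and so the original bound is lost.

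The observation behind this paper is that, when $\beta$ is a scalar flow, one function can serve on both sides and nothing is lost. In Section~\ref{sec:scale}, we show that
\[
z\le\beta(y,t)\iff H(z)\le e^{-t}H(y),\qquad\text{where}\quad H(y)=\exp\int_1^y\frac{ds}{|\rho(s)|}.
\]
This function is not new. It comes from separation of variables, as in~\cite{LSW}, and rescalings of this kind are used in~\cite{PW} to make a given Lyapunov function decay exponentially. We apply it to the bound~\eqref{eq:stable}, before any Lyapunov function has been constructed.

In Section~\ref{sec:main}, we then define $V$ by $H(V(x))=\sup_{t\ge0}e^{(1-\epsilon)t}H(\alpha_1(\phi_f(x,t)))$. This is the function of~\cite{JP} in a different coordinate, in which running $\beta$ backward is multiplication by a number. Neither a truncation nor a second formula is needed, and one tail estimate gives both kinds of regularity. Lemma~\ref{lem:H}, Lemma~\ref{lem:V} and Thm.~\ref{thm:converse} together prove~\cite[Thm.~20]{JP} in full, without coercivity of $\alpha_1$ or Lipschitz continuity of $\beta$. We use no result of~\cite{JP} and no other converse theorem.

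Two neighbouring statements of~\cite{JP} need correction, and we prove them in corrected form. The equivalence in~\cite[Cor.~21]{JP} needs a positive rate, and an inequality imposed only almost everywhere is sufficient only under some restriction on $G$, such as being open or the closure of an open set (Cor.~\ref{cor:rate}). The claim in~\cite[Thm.~19]{JP}, that a continuous $V$ exists with $\epsilon=0$ whenever the settling time is continuous, is false as stated. Provided $\alpha_2(0)=0$, it holds if the settling time is also finite, and otherwise it holds with any $\epsilon>0$ (Thm.~\ref{thm:settling}). Section~\ref{sec:examples} shows by example that none of these added restrictions can simply be dropped.

\section{Notation}\label{sec:notation}

We write $\R_+=[0,\infty)$ and $\norm{\cdot}$ for the Euclidean norm. A nonnegative function is positive definite if it vanishes exactly at the origin. Let $f:\Omega\to\R^n$ with $\Omega\subseteq\R^n$. As in~\cite{JP}, the solution map $\phi_f(x,t)$ is taken to exist for all $t\ge0$, to be unique in forward time, and to be jointly continuous. Hence $\phi_f(\phi_f(x,s),t)=\phi_f(x,s+t)$.

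Throughout, $G\subseteq\Omega$ is forward invariant and $G_0:=G\setminus\{0\}$. Neighbourhoods, Lipschitz continuity and differentiability are relative to the domain of the function concerned. We call $G$ \textbf{thick} if no nonempty relatively open subset of $G$ is Lebesgue null. Open sets and their closures are thick. For $V:G\to\R$, we set
\[
\dot V(x):=\limsup_{t\to0^+}\frac{V(\phi_f(x,t))-V(x)}{t},
\]
which equals $\nabla V(x)^Tf(x)$ wherever $V$ is differentiable. We use four textbook facts.
\begin{itemize}
\item[(F1)] A locally Lipschitz map is Lipschitz on a neighbourhood of each compact subset of its domain. For a compact set $\{x_0\}\times[0,T]$, that neighbourhood contains $B\times[0,T]$ for some neighbourhood $B$ of $x_0$.
\item[(F2)] If $f$ is locally Lipschitz, then distinct solutions never meet. Moreover, for each $x_0\in G$ and $T>0$, the map $\Phi(x,t):=(\phi_f(x,t),t)$ is bi-Lipschitz on some such set $B\times[0,T]$. Indeed, $f$ is bounded and $L$-Lipschitz near the arc $\phi_f(x_0,[0,T])$, so Gr\"onwall's inequality places $\norm{\phi_f(x,t)-\phi_f(x',t)}$ between $e^{-Lt}\norm{x-x'}$ and $e^{Lt}\norm{x-x'}$.
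\item[(F3)] A locally Lipschitz function on a subset of $\R^n$ is differentiable almost everywhere (Rademacher's theorem, applied to local Lipschitz extensions). A Lipschitz map between subsets of $\R^m$ takes null sets to null sets~\cite{EG}.
\item[(F4)] A continuous function on an interval is nonincreasing if its upper right Dini derivative $D^+$ is nonpositive everywhere~\cite[Appx.~I]{RHL}. For a Lipschitz function, almost everywhere is enough.
\end{itemize}

\section{Rescaling Pointwise-in-Time Bounds}\label{sec:scale}

In this section, we fix the class of bounds under study and show that each is an exponential bound on a suitable scale.

\begin{defn}\label{defn:law}
A \textbf{decay law} is a function $\rho:\R_+\to\R$ which is continuous and negative on $(0,\infty)$, with $\rho(0)=0$. Its \textbf{flow} $\beta(y,\cdot)$ is the solution of $\dot y=\rho(y)$ starting from $y$, stopped if it reaches zero. The flow is \textbf{non-vanishing} if $\beta(y,t)>0$ for all $y>0$ and $t\ge0$.
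\end{defn}

This covers the setting of~\cite[Thms.~19 and~20]{JP}, where $\rho$ is continuous on $(0,\infty)$ and the scalar solutions are unique and strictly decreasing while positive. Such solutions cannot leave zero, and a root of $\rho$ at some $y>0$ would give a positive constant solution. In Thm.~20 of that paper, the nonnegative function $\beta(y,\cdot)$ decreases strictly for all time when $y>0$, so the flow is non-vanishing.

\begin{defn}[\cite{JP}]\label{defn:stable}
We call $f$ \textbf{$\beta$-stable} on $G$ with respect to $\alpha_1,\alpha_2:G\to\R_+$ if~\eqref{eq:stable} holds. We call it $\beta$-stable with respect to a single measure $\alpha$, with \textbf{rate} $k$ and \textbf{gain} $M$, if $\alpha(\phi_f(x,t))\le M\beta(\alpha(x),kt)$ for all $x\in G$ and $t\ge0$.
\end{defn}

The following lemma provides the change of scale.

\begin{lem}\label{lem:H}
For a decay law $\rho$ with flow $\beta$, define $H(0):=0$ and
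\[
H(y):=\exp\int_1^y\frac{ds}{|\rho(s)|},\qquad y>0.
\]
Then $H$ is strictly increasing. On $(0,\infty)$, it is a $C^1$ diffeomorphism onto an interval and satisfies $H'\rho=-H$. For all $y,z,t\ge0$,
\begin{equation}\label{eq:H}
z\le\beta(y,t)\iff H(z)\le e^{-t}H(y).
\end{equation}
If $\beta$ is non-vanishing, then $H$ is also continuous at $0$.
\end{lem}
\begin{proof}
On $(0,\infty)$ we have $H'=-H/\rho>0$, which gives the first claims. It also shows that $e^tH(\beta(y,t))$ has zero derivative while $\beta(y,t)>0$. At such times $H(\beta(y,t))=e^{-t}H(y)$, and~\eqref{eq:H} follows. Once $\beta(y,t)$ has reached zero, we have $e^{-t}H(y)\le H(0^+)$, so each side of~\eqref{eq:H} holds exactly when $z=0$. Finally, if $\beta$ is non-vanishing, then $H(0^+)\le H(\beta(1,t))=e^{-t}$ for all $t$.
\end{proof}

From now on, we write $a:=H\circ\alpha_1$ and $b:=H\circ\alpha_2$. By~\eqref{eq:H}, $\beta$-stability is equivalent to
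\begin{equation}\label{eq:exp}
a(\phi_f(x,t))\le e^{-t}b(x),\qquad\forall x\in G,\ t\ge0.
\end{equation}

\subsection{Illustrations of the Rescaling}

For the three notions of stability studied in~\cite{JP}, and for $y>0$, we obtain the following.
\begin{center}
\begin{tabular}{l|ccc}
 & $\rho(y)$ & $\beta(y,t)$ & $H(y)$\\\hline
Exponential & $-y$ & $ye^{-t}$ & $y$\\
Rational & $-y^2$ & $y/(1+yt)$ & $e^{1-1/y}$\\
Finite-time & $-1$ & $\max\{y-t,0\}$ & $e^{y-1}$
\end{tabular}
\end{center}
In the rational case, backward blow-up of $\beta$ appears as boundedness of $H$. This causes no difficulty, because we will invert $H$ only at numbers between $a(x)$ and $b(x)$. In the finite-time case, $H$ jumps at zero, which matters only in Subsection~\ref{subsec:further}.

\section{A Lyapunov Characterization of $\beta$-Stability by Rescaling}\label{sec:main}

With~\eqref{eq:exp} in hand, we prove sufficiency of the Lyapunov conditions in Subsection~\ref{subsec:suff} and necessity in Subsection~\ref{subsec:nec}. The two arguments are independent, and both are made under the following assumption.

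\begin{assum}\label{assum}
We have $f(0)=0$, the functions $\alpha_1,\alpha_2:G\to\R_+$ are continuous, $\alpha_1$ is positive definite, and $\rho$ is a decay law with flow $\beta$.
\end{assum}

\subsection{Sufficiency of the Lyapunov Condition}\label{subsec:suff}

Since $H$ makes the Lyapunov inequality linear, an integrating factor replaces the comparison principle. An inequality which holds only almost everywhere needs one more step, because a given solution may lie entirely in the exceptional set. We use a standard Fubini argument for this; see~\cite{DGTZ} for related results.

\begin{thm}\label{thm:suff}
Under Assumption~\ref{assum}, let $\theta\in(0,1]$, and let $V:G\to\R_+$ be continuous with $\alpha_1\le V\le\alpha_2$. Suppose that either
\begin{enumerate}
\item[(i)] $\dot V\le\theta\rho(V)$ everywhere on $G_0$; or
\item[(ii)] $G$ is thick, $f$ is locally Lipschitz, $V$ is locally Lipschitz on $G_0$, and $\nabla V^Tf\le\theta\rho(V)$ a.e. on $G$.
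\end{enumerate}
Then $\alpha_1(\phi_f(x,t))\le\beta(\alpha_2(x),\theta t)$ for all $x\in G$ and $t\ge0$. If such a $V$ exists for every $\theta\in(0,1)$, then $f$ is $\beta$-stable on $G$ with respect to $\alpha_1,\alpha_2$.
\end{thm}
\begin{proof}
Let $u(x,t):=e^{\theta t}H(V(\phi_f(x,t)))$. Since $H'\rho=-H$, we have $D_t^+u(x,t)\le0$ whenever $\phi_f(x,t)$ is a point of $G_0$ at which $\dot V\le\theta\rho(V)$. Fix $x_0\in G$ and $T>0$. We may assume $\phi_f(x_0,T)\ne0$, so that this solution lies in $G_0$ on $[0,T]$. It suffices to show $u(x_0,T)\le u(x_0,0)$. Indeed, this gives $e^{\theta T}a(\phi_f(x_0,T))\le b(x_0)$, and both claims follow from~\eqref{eq:H}, the second after letting $\theta\to1$.

In case (i), apply (F4). In case (ii), use (F1) and (F2) to choose a neighbourhood $B\subseteq G_0$ of $x_0$ such that $\Phi$ is bi-Lipschitz and $u$ is Lipschitz on $B\times[0,T]$. Let $N$ be the exceptional null set. By (F3), the points of $B\times[0,T]$ which $\Phi$ maps into $N\times[0,T]$ form a null set. By Fubini's theorem, almost every $x\in B$ therefore satisfies $\phi_f(x,t)\notin N$ for almost every $t\in[0,T]$, and hence $u(x,T)\le u(x,0)$ by (F4). As $G$ is thick, there are such $x$ arbitrarily close to $x_0$, and continuity of $u$ completes the proof.
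\end{proof}

\subsection{Necessity of the Lyapunov Condition}\label{subsec:nec}

We now turn to the converse. For $\epsilon\in[0,1)$, define
\begin{equation}\label{eq:V}
w(x,t):=e^{(1-\epsilon)t}a(\phi_f(x,t)),\qquad W(x):=\sup_{t\ge0}w(x,t),\qquad V_\epsilon:=H^{-1}\circ W.
\end{equation}
We first check the Lyapunov inequalities, which do not depend on any regularity of $V_\epsilon$.

\begin{lem}\label{lem:V}
Under Assumption~\ref{assum}, let $f$ be $\beta$-stable on $G$ with respect to $\alpha_1,\alpha_2$, and let $\epsilon\in[0,1)$. Then $V_\epsilon$ is well-defined and
\begin{equation}\label{eq:lyap}
\alpha_1(x)\le V_\epsilon(x)\le\alpha_2(x),\qquad\dot V_\epsilon(x)\le(1-\epsilon)\rho(V_\epsilon(x)),\qquad\forall x\in G.
\end{equation}
\end{lem}
\begin{proof}
By definition of $w$ and by~\eqref{eq:exp},
\begin{equation}\label{eq:tail}
w(x,0)=a(x),\qquad w(x,t)\le e^{-\epsilon t}b(x).
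\end{equation}
Hence $a\le W\le b$. For $x\ne0$, this puts $W(x)$ in the interval $H((0,\infty))$, while $W(0)=0$. Thus $V_\epsilon$ is well-defined and lies between $\alpha_1$ and $\alpha_2$. Next, for $s\ge0$,
\[
W(\phi_f(x,s))=e^{-(1-\epsilon)s}\sup_{t\ge s}w(x,t)\le e^{-(1-\epsilon)s}W(x).
\]
By~\eqref{eq:H}, this says $V_\epsilon(\phi_f(x,s))\le\beta(V_\epsilon(x),(1-\epsilon)s)$. Subtract $V_\epsilon(x)$, divide by $s$, and let $s\to0^+$.
\end{proof}

When $\epsilon>0$, the estimate~\eqref{eq:tail} also makes large times irrelevant to the supremum. This gives the main theorem.

\begin{thm}\label{thm:converse}
Under Assumption~\ref{assum}, let $\beta$ be non-vanishing, and let $f$ be $\beta$-stable on $G$ with respect to $\alpha_1,\alpha_2$. Then, for every $\epsilon\in(0,1)$, the function $V_\epsilon$ is continuous on $G$ and satisfies~\eqref{eq:lyap}. If $f$ and $\alpha_1$ are locally Lipschitz, then $V_\epsilon$ is also locally Lipschitz on $G\setminus\{0\}$ and differentiable almost everywhere, and
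\[
\nabla V_\epsilon(x)^Tf(x)\le(1-\epsilon)\rho(V_\epsilon(x)),\qquad\text{for a.e. }x\in G.
\]
\end{thm}
\begin{proof}
By Lemma~\ref{lem:H}, $H$ is a homeomorphism onto its range, so $a$, $b$ and $w$ are continuous. Hence $W_T(x):=\max_{t\in[0,T]}w(x,t)$ is continuous for each $T>0$. By~\eqref{eq:tail},
\begin{equation}\label{eq:sandwich}
a\le W_T\le W\le\max\{W_T,\ e^{-\epsilon T}b\}.
\end{equation}
Thus $W_T\to W$ locally uniformly as $T\to\infty$, and so $W$ and $V_\epsilon$ are continuous.

Now let $f$ and $\alpha_1$ be locally Lipschitz, and fix $x_0\in G_0$. Since $a(x_0)>0$, we can choose $T$ such that $e^{-\epsilon T}b<a$ at $x_0$, and hence near $x_0$. There, \eqref{eq:sandwich} forces $W=W_T$. By (F2), solutions starting in $G_0$ remain in $G_0$, and $w$ is locally Lipschitz on $G_0\times\R_+$ as a composition of such maps. By (F1), $w$ is Lipschitz on $B\times[0,T]$ for a neighbourhood $B$ of $x_0$, so $W_T$ is Lipschitz on $B$. As $H^{-1}$ is $C^1$ near $W(x_0)>0$, the function $V_\epsilon$ is Lipschitz near $x_0$. The remaining claims follow from (F3) and Lemma~\ref{lem:V}.
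\end{proof}

Thm.~\ref{thm:converse} contains~\cite[Thm.~20]{JP}. It places no restriction on the forward invariant set $G$ and does not require $\alpha_2(0)=0$. Combining it with Thm.~\ref{thm:suff}, we obtain the characterization of rate and gain.

\begin{cor}\label{cor:rate}
Let $\rho$ be a decay law with non-vanishing flow $\beta$, let $f$ be locally Lipschitz with $f(0)=0$, and let $\alpha:G\to\R_+$ be locally Lipschitz and positive definite. For $k>0$ and $M\ge1$, consider the following statements.
\begin{enumerate}
\item[(a)] $f$ is $\beta$-stable on $G$ with respect to $\alpha$, with rate $k$ and gain $M$.
\item[(b)] For every $\epsilon\in(0,1)$, there is a continuous $V:G\to\R_+$, locally Lipschitz on $G\setminus\{0\}$, such that $M^{-1}\alpha\le V\le\alpha$ and $\dot V\le(1-\epsilon)k\rho(V)$ on $G$.
\item[(c)] Statement (b) holds with its last inequality replaced by $\nabla V^Tf\le(1-\epsilon)k\rho(V)$ a.e. on $G$.
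\end{enumerate}
Then (a) and (b) are equivalent and imply (c). If $G$ is thick, all three are equivalent.
\end{cor}
\begin{proof}
Apply Thms.~\ref{thm:suff} and~\ref{thm:converse} with $\alpha_1=M^{-1}\alpha$, $\alpha_2=\alpha$, and the decay law $k\rho$, whose flow is $\beta(y,kt)$.
\end{proof}

\subsection{Converse Results without Loss of Rate}\label{subsec:further}

Having proved the main theorem, we treat the two other converse statements of~\cite{JP}. The first concerns the settling time $T_f(x):=\sup\{t\ge0\mid\phi_f(x,t)\ne0\}$ and allows $\beta$ to reach zero. It follows from the same construction.

\begin{thm}\label{thm:settling}
Under Assumption~\ref{assum}, let $f$ be $\beta$-stable on $G$ with respect to $\alpha_1,\alpha_2$. Suppose that $T_f:G_0\to(0,\infty]$ is continuous, and that $\alpha_2(0)=0$ if $0\in G$. Then $V_\epsilon$ is continuous and satisfies~\eqref{eq:lyap} for every $\epsilon\in(0,1)$. If $T_f$ is finite on $G_0$, the same holds for $\epsilon=0$.
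\end{thm}
\begin{proof}
By Lemma~\ref{lem:V}, only continuity is in question, and at the origin it follows from $0\le V_\epsilon\le\alpha_2$. On $G_0$, let $\tau:=\min\{T_f,\epsilon^{-1}\log(b/a)\}$, or $\tau:=T_f$ if $\epsilon=0$. This function is finite and continuous. For $t>\tau(x)$, we have $w(x,t)\le w(x,0)$, either because the solution has settled or by~\eqref{eq:tail}. Define $\bar w$ in the same way as $w$, but with the value $H(0)$ replaced by $H(0^+)$. Then $\bar w$ is continuous and agrees with $w$ for $t<T_f(x)$, while $w(x,t)=0$ for $t\ge T_f(x)$. Therefore $W(x)=\max_{s\in[0,1]}\bar w(x,s\tau(x))$, which is continuous on $G_0$.
\end{proof}

For the finite-time flow $\max\{y-kt,0\}$ with $k>0$, stability gives $T_f\le\alpha_2/k$. Thm.~\ref{thm:settling} then applies with $\epsilon=0$, which is the case needed for the finite-time characterization in~\cite{JP}.

The last statement, \cite[Thm.~17]{JP}, asks for no regularity of $V$ and does not require $\beta$ to decay. Its original proof is already short. For completeness we include another, modelled on the required supply of Willems~\cite{willems}.

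\begin{prop}\label{prop:bare}
Let $\beta:\R_+\times\R_+\to\R_+$ be continuous, with $\beta(y,0)=y$ and $\beta(\beta(y,t),s)=\beta(y,t+s)$. If~\eqref{eq:stable} holds for some $\alpha_1,\alpha_2:G\to\R_+$, then there is a function $V$ with $\alpha_1\le V\le\alpha_2$ and $V(\phi_f(x,s))\le\beta(V(x),s)$ for all $x\in G$ and $s\ge0$.
\end{prop}
\begin{proof}
Let $V(x)$ be the infimum of $\beta(\alpha_2(z),t)$ over all $(z,t)\in G\times\R_+$ with $\phi_f(z,t)=x$. Then~\eqref{eq:stable} gives $V\ge\alpha_1$, and the pair $(x,0)$ gives $V\le\alpha_2$. For each such pair, $V(\phi_f(x,s))\le\beta(\alpha_2(z),t+s)=\beta(\beta(\alpha_2(z),t),s)$. Now pass to the limit along a minimizing sequence.
\end{proof}

\section{Examples Showing the Need for the Restrictions}\label{sec:examples}

The proofs are now complete. In this section, we show why Cor.~\ref{cor:rate} and Thm.~\ref{thm:settling} differ from their counterparts in~\cite{JP}.

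\subsection{A Continuous Lyapunov Function May Have to Lose Rate}

In the following example, solutions move inward along rays and are delayed by at most one unit of time. The delay occurs outside the unit circle in the right half-plane, and inside it in the left half-plane.

\begin{prop}\label{prop:counter}
There is a globally Lipschitz $f:\R^2\to\R^2$ with $\norm{\phi_f(x,t)}\le e^{1-t}\norm{x}$ for all $x$ and $t\ge0$, for which no continuous $V$ satisfies $e^{-1}\norm{x}\le V(x)\le\norm{x}$ and $\dot V(x)\le-V(x)$ on $\R^2$.
\end{prop}
\begin{proof}
Let $p:\R\to\R_+$ be smooth, with compact support in $(0,1)$ and integral $1$. Set $f(0):=0$ and, for $x\ne0$,
\[
c:=\frac{x_1}{\norm{x}},\qquad\ell:=\log\norm{x},\qquad q:=|c|\,p(c\ell),\qquad f(x):=-\frac{x}{1+q}.
\]
The function $q$ is smooth, since it vanishes near each point with $c=0$. Its derivatives $\partial_\ell q=c|c|p'(c\ell)$ and $\partial_cq=\operatorname{sgn}(c)\,[p(c\ell)+c\ell\,p'(c\ell)]$ are bounded, and $\norm{\nabla c},\norm{\nabla\ell}\le1/\norm{x}$. Hence the Jacobian of $f$ is bounded away from the origin, and $f$, being continuous, is globally Lipschitz.

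Along a solution, $c$ is constant and $(1+q)\dot\ell=-1$, so $\ell\to-\infty$. Integrating gives
\[
\norm{\phi_f(x,t)}=e^{D-t}\norm{x},\qquad D:=\int_{\ell(t)}^{\ell(0)}|c|\,p(cs)\,ds\in[0,1],
\]
which proves the bound on solutions.

Suppose that $V$ exists. By (F4), $V(\phi_f(x,t))\le e^{-t}V(x)$. The ratio $R(x):=V(x)/\norm{x}\in[e^{-1},1]$ therefore satisfies $R(\phi_f(x,t))\le e^{-D}R(x)$. On a ray with $c\ne0$, the segment between $\ell=0$ and $\ell=1/c$ has $D=1$. This forces $R=1$ at its outer end and $R=e^{-1}$ at its inner end. The unit circle contains the inner end if $c>0$ and the outer end if $c<0$. On that circle, then, $V=e^{-1}$ where $x_1>0$ and $V=1$ where $x_1<0$. So $V$ is discontinuous at $(0,1)$.
\end{proof}

With $\alpha_1=e^{-1}\norm{\cdot}$, $\alpha_2=\norm{\cdot}$, $\rho(y)=-y$ and $T_f\equiv\infty$, this example satisfies all hypotheses of~\cite[Thm.~19]{JP}, but not its conclusion. The proof given there uses a single modulus of continuity for all $t<T_f(x)$, which joint continuity does not provide on an unbounded interval.

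\subsection{The Remaining Restrictions}

\subsubsection{Positive Rate}
The scalar field $f(x)=x\sin^2(\pi\log_2|x|)$, with $f(0)=0$, is globally Lipschitz and has equilibria at $\pm2^j$ for all integers $j$. Hence $|\phi_f(x,t)|\le2|x|$, which is stability with rate $k=0$ and gain $2$. A locally Lipschitz $V$ with $V'f\le0$ almost everywhere is nonincreasing on $(0,\infty)$, so it cannot satisfy $|x|/2\le V(x)\le|x|$. Thus Cor.~\ref{cor:rate} fails for $k=0$.

\subsubsection{Thick Domain}
Take $f(x)=x$ on $\R^2$, with $G=\R\times\{0\}$, $\rho(y)=-y$ and $V=\alpha=\norm{\cdot}$. Since $G$ is null, statement (c) of Cor.~\ref{cor:rate} holds, but (a) does not.

\subsubsection{Vanishing Upper Measure}
The condition $\alpha_2(0)=0$ is used in the proof of~\cite[Thm.~19]{JP}, although it is not in the statement. In polar coordinates $(r,\psi)$, let $G=\Omega=\{0\le r\le\psi,\ 0<\psi\le1\}$, with $\dot\psi=0$ and $\dot r=-2\sqrt{\psi r}$. Then $T_f=\sqrt{r/\psi}\le1$ is continuous on $G_0$, and~\eqref{eq:stable} holds for the finite-time flow with $\alpha_1=r$ and $\alpha_2\equiv2$. A continuous $V$ satisfying~\eqref{eq:lyap} would have $V(0)=0$, because $\dot V(0)=0$, and also $V\ge(1-\epsilon)T_f$, by (F4). This is impossible, since $T_f=1$ on the curve $r=\psi$, which accumulates at the origin.

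\section{Conclusion}

A bound generated by a scalar decay law is an exponential bound on another scale, and passing to that scale preserves both rate and gain. The converse theorem of Jagt and Peet then follows from Yoshizawa's supremum and one tail estimate, with no backward extension of the comparison function. For non-vanishing flows and locally Lipschitz data, the resulting Lyapunov functions keep the gain and approach any given positive rate of the system. The rate itself is attained by a continuous function when the settling time is finite and continuous and $\alpha_2(0)=0$, but need not be attained in general.

\end{document}
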